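# On the Sample Complexity of Influence Maximization in Submodular Threshold Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Given samples of a diffusion process on $n$ nodes, the direct way to score a seed set is to average its spread over the samples. For submodular threshold models run to completion, the guarantee for this approach requires on the order of $\varepsilon^{-2}kn\log n$ samples to select $k$ seeds. We show that $O(\varepsilon^{-2}\log^4(n/\varepsilon))$ samples suffice for a $(1-1/e-\varepsilon)$-approximation in polynomial time. This holds for every budget $k$, every submodular threshold model and every monotone submodular utility. No live-edge representation is needed. The algorithm estimates marginal gains by recombining the behavior of nodes across samples. First, we bound the error of these estimates by the *swing* of small sets of nodes, with no dependence on the length of the cascade. Next, we prove that a few extra seeds make every swing small, and that the algorithm benefits from these seeds without having to find them.

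## 1 Introduction

Influence maximization asks which $k$ nodes of a network should be activated to start the largest cascade. Kempe et al. (2003) formulated the problem for threshold models. Mossel and Roch (2010) proved that influence is submodular whenever each node responds submodularly to its neighbors. If the model is known, greedy selection therefore attains the ratio $1-1/e-\varepsilon$.

When the model is known only through samples, one must ask how many are needed. Kempe et al.'s argument gives $O(\varepsilon^{-2}kn\log(n/\delta))$ for failure probability $\delta$. Sadeh et al. (2020) replaced the factor $n$ by the number of diffusion steps. For a cascade run to completion, that number can again be $n-1$.

The two factors have different sources. The factor $n$ comes from rare, long cascades, which can carry most of a node's influence. The factor $k$ comes from comparing $\binom nk$ seed sets on the same data. We remove both.

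**Our Contributions.** We give a polynomial-time algorithm that attains the ratio $1-1/e-\varepsilon$ from
$$O\!\left(\varepsilon^{-2}\log(2k)\,\log^3\frac{n}{\varepsilon\delta}\right)$$
samples of any submodular threshold model (Theorem 7.2). The ratio is optimal for polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and $\Omega(\log(n/k))$ samples are necessary. The result rests on two findings.

1. **Marginal gains are much easier to estimate than influence.** Recombining nodes across samples removes the heavy tails caused by long cascades. In a marginal gain, most of the remaining error cancels. In one example, polylogarithmically many samples estimate marginal gains on the scale $\mathrm{OPT}/k$, while no method can estimate influence much below the scale $\mathrm{OPT}$.
2. **The cancellation is strong enough for optimization in every model.** Bottleneck nodes can make individual marginal gains impossible to estimate. A small *anchor* set of seeds always neutralizes the bottlenecks. A coupling shows that the gain which survives an anchor is visible in the data even when the anchor is not seeded.

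**On the independence assumption.** Nodes draw their behavior independently, as in the standard threshold and cascade models. Some such assumption is necessary. Sadeh et al. (2020) describe a star with perfectly correlated edges that requires $\Omega(n)$ samples.

## 2 Related works

The closest work is that of Sadeh et al. (2020), whose sampling model we use. For diffusions of $\tau$ steps, they prove that $O(\varepsilon^{-2}k\tau\log(n/\delta))$ samples determine a $(1-\varepsilon)$-approximate solution. They build an efficient $(1-1/e-\varepsilon)$-approximation on the same estimates. They also show that the factor $\tau$ in their variance bound is tight. Spaeh et al. (2026) give efficient algorithms for general models and for observed cascades. Their algorithm for independent cascades takes $O(\varepsilon^{-2}k\tau\log(n/\delta))$ samples.

More is known for *live-edge* models with additive utility, where influence is reachability in a random graph and can be estimated by reverse searches (Borgs et al., 2014). Sadeh et al. observe that splitting samples among such searches gives $O(\varepsilon^{-2}k\log(n/\delta))$ for independent live-edge models. Eckles et al. (2019) use $\varepsilon k$ random seeds to justify truncating their searches. Zhang (2026) and Seddighin (2026) obtain running times close to linear when the network is known. Reverse searches are unavailable in general threshold models. To our knowledge, every published sample bound for the general class grows polynomially with $n$ when cascades run to completion.

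Our estimator integrates against the product of empirical marginals, a construction studied by Guo et al. (2021) and Kuntz et al. (2022). For Markov reward processes, Cheikhi and Russo (2023) study such pooling and the cancellation of errors in value differences once trajectories cross. We use both mechanisms for cascades.

Several other tools come from earlier work. Our moment bound follows the global hypercontractivity method of Keevash et al. (2024) and Keller et al. (2023). The existence of anchors adapts the minimax argument for stable lotteries (Cheng et al., 2020). The algorithm combines the Prod update (Cesa-Bianchi et al., 2007) with a non-oblivious weighting of marginal gains (Filmus and Ward, 2014; Zhang et al., 2022). We prove the versions that we need.

## 3 Problem Formulation

### 3.1 Submodular threshold models

Let $V$ be a set of $n\ge2$ nodes. Each node $v$ independently draws a monotone *activation function* $X_v:2^V\to\{0,1\}$, with $X_v(\emptyset)=0$, from a law $\mu_v$. We assume that
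$$f_v(W)=\mathbb P[X_v(W)=1]$$
is submodular. The usual threshold form is $X_v(W)=\mathbf 1\{\xi_v\le f_v(W)\}$, with $\xi_v$ uniform on $(0,1]$. Independent cascade and linear threshold models are special cases. The function $f_v(W)=\min(|W|,2)/2$ on three neighbors is allowed as well, and it has no live-edge representation.

*Seeding* a node replaces its activation function by the constant $1$. Once a set $S$ is seeded, the cascade
$$A_0=\emptyset,\qquad A_{t+1}=\{v:X_v(A_t)=1\}$$
increases to its least fixed point $A_n$, which we denote $\mathrm{cl}(S;X)$.

A known utility $R:2^V\to\mathbb R_+$ is monotone and submodular, with $R(\emptyset)=0$ and $\max_vR(\{v\})=1$. The standard choice is $R(W)=|W|$. Define the spread, influence and marginal gain by
$$Z(S;X)=R(\mathrm{cl}(S;X)),\qquad I(S)=\mathbb E Z(S;X),\qquad \Delta(v\mid S)=I(S\cup v)-I(S).$$
For a budget $1\le k\le n$, let $\mathrm{OPT}=\max_{|S|\le k}I(S)$. Then $0\le Z\le n$ and $1\le\mathrm{OPT}\le n$.

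*Muting* a node replaces its activation function by the constant $0$, unless the node is seeded. We write $Z^D$ and $I^D$ for spread and influence when the set $D$ is muted.

**Fact 3.1** (Mossel and Roch, 2010). *For every $D\subseteq V$, the function $I^D$ is monotone and submodular.*

Mossel and Roch prove this for the threshold form with $D=\emptyset$. The statement above follows because the law of a cascade depends only on the functions $f_v$ (see equation (4)), and muting preserves our assumptions.

### 3.2 Learning from samples

A *sample* is an independent draw of $X=(X_v)_{v\in V}$ from $\mu=\bigotimes_v\mu_v$. The learner knows $V$, $R$ and $k$, but not $\mu$ or the functions $f_v$. It may evaluate $R$ and the sampled activation functions at unit cost. It must return at most $k$ seeds. Logarithms are natural unless marked otherwise.

## 4 Algorithms

### 4.1 Direct approach: averaging whole samples

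Let $g$ be a function of $X$, such as $Z(S\cup v;X)-Z(S;X)$. From samples $X^1,\dots,X^N$, the direct estimate of $\mathbb Eg$ is $N^{-1}\sum_ig(X^i)$. It uses only $N$ configurations.

### 4.2 Indirect approach: pooling nodes across samples

The *pooled estimate* lets each node choose its own sample:
$$\hat g=N^{-n}\sum_{i\in[N]^V}g\big((X_v^{i_v})_{v\in V}\big).$$
Each configuration in the sum has law $\mu$, so $\hat g$ is unbiased.

Fix $\varepsilon,\delta\in(0,1/2]$. Throughout the paper,
$$\zeta=\varepsilon/n^3,\qquad q=\log(n/\zeta),\qquad N=\lceil(44q)^2\rceil.$$
A *batch* consists of $N$ fresh samples.

Every function $g$ that the algorithm estimates is the mean, over auxiliary randomness, of a computable quantity in $[0,n]$. We approximate $\hat g$ by averaging $\lceil(n/\zeta)^2\rceil$ evaluations. Each evaluation uses a uniformly random index vector and fresh auxiliary randomness. The resulting *simulated estimate* $\tilde g$ needs no further samples and satisfies
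$$\tilde g\ge0,\qquad \mathbb E\tilde g=\mathbb Eg,\qquad \mathbb E(\tilde g-\hat g)^2\le\zeta^2. \tag{1}$$

### 4.3 Selecting seeds

Let $p$ be a distribution on $V$. Draw $i$ uniformly from $\{0,\dots,k-1\}$, let $S$ be the set formed by $i$ independent draws from $p$, and put $\lambda=(1-1/k)^{k-1-i}$, with $0^0=1$. Define
$$g_{p,v}(x)=\mathbb E_{\lambda,S}\big[\lambda\,\big(Z(S\cup v;x)-Z(S;x)\big)\big].$$
Set $m=\lfloor\log_2k\rfloor$ and $T=\lceil352(m+1)\varepsilon^{-2}\log(6n/\delta)\rceil$.

**Algorithm 1.** Run steps 1–3 for each guess $U\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. All guesses share the same $T$ batches.

1. Set $\eta=\varepsilon k/(88(m+1)U)$ and $w_1(v)=1$ for all $v$.
2. For $t=1,\dots,T$, let $p_t\propto w_t$. Use batch $t$ to compute a simulated estimate $\tilde g_t(v)$ for each function $g_{p_t,v}$. Update $w_{t+1}(v)=w_t(v)(1+\eta\tilde g_t(v))$.
3. Generate $\lceil\varepsilon^{-1}\log(3/\delta)\rceil$ independent candidates. For each one, choose $t$ uniformly and draw $k$ nodes independently from $p_t$.
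4. Let $\mathcal C$ be the list of all candidates. Draw $\lceil8\log(3|\mathcal C|/\delta)\rceil$ groups of $\lceil68/\varepsilon^2\rceil$ new batches. In each group, average the simulated estimates of each candidate's spread. Return the candidate with the largest median across groups.

## 5 Intuition: long cascades and bottlenecks

Consider a *layered model* with layers $0,\dots,M-1$, each containing $M$ nodes, where $M$ is even. Thus $n=M^2$. Take $R(W)=|W|$. Nodes in layer $0$ are active only if seeded. Every other node chooses two parents independently and uniformly from the preceding layer. It computes their OR with probability $1/2+\alpha$ and their AND otherwise, where $0\le\alpha\le1/(4M)$.

If a fraction $x$ of one layer is active, a node in the next layer activates with probability $x+2\alpha x(1-x)$. This function is concave, so the model is submodular.

A single seed in layer $0$ has influence of order $M$. Its cascade usually dies quickly and occasionally covers much of the network. A few whole samples will miss the large cascades. Those cascades are made of ordinary local choices, however, and recombining a few samples produces them at about the right frequency.

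Pooling cannot reproduce a rare behavior of one node. Suppose that the current seeds reach a large hub except with probability $1/k$. The marginal gain of seeding the hub comes entirely from failures that the data may never show. The difficulty disappears once the hub is seeded. The next two sections extend both observations to arbitrary models.

## 6 Marginal gains and the swing

**Direct estimates are noisy, and influence itself is hard to estimate.** The layered model exhibits both problems.

**Proposition 6.1.** *In the layered model, let $k=M/2$ and let $S$ consist of half of layer $0$. Every node has influence at most $2M$, and $n/2\le\mathrm{OPT}\le n$. Moreover:*

1. *If $\alpha=0$ and $v$ is in layer $0$, then $\mathbb EZ(\{v\};X)=M$ and $\mathbb EZ(\{v\};X)^2\ge M^3/12$.*
2. *For every estimator of $I(S)$ from $\ell\ge1$ samples, there is an $\alpha\in[0,1/(4M)]$ for which its error is at least $n/(352\sqrt\ell)$ with probability at least $0.3$.*

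Marginal gains in this model are of order at most $\mathrm{OPT}/k$. Estimating $I(S)$ to that accuracy takes $\Omega(k^2)$ samples. We must therefore analyze the difference directly.

**Pooled marginal gains are controlled by the swing.** The relevant scale is how much a small set of nodes can change the outcome.

**Definition 6.2** (Swing and anchors). The *swing* of $D$ given $S$ is
$$a(D\mid S)=I(S\cup D)-I^D(S).$$
A random set $H$ is a *$b$-anchor* if $\mathbb E\,a(D\mid H)\le2^{|D|}b$ for every $D\subseteq V$.

The swing compares seeding $D$ with muting it. Since $a(D\mid S)=I^D(S\cup D)-I^D(S)$, it is nonincreasing in $S$ by Fact 3.1.

**Theorem 6.3.** *Let $(\lambda,S)$ be a random pair with $\lambda\in[0,1]$ and $S\subseteq V$. Fix $v\in V$ and set*
$$g(x)=\mathbb E_{\lambda,S}\big[\lambda(Z(S\cup v;x)-Z(S;x))\big].$$
*For every $b\ge\zeta$ and every $b$-anchor $H$ independent of $(\lambda,S)$,*
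$$\mathbb E\min(\hat g,22b)\ \ge\ \mathbb E\big[\lambda\,\Delta(v\mid S\cup H)\big]-\zeta.$$
*If $\emptyset$ is a $b$-anchor, then also $(\mathbb E\hat g^2)^{1/2}\le8b$.*

In the layered model, $\emptyset$ is an $M$-anchor. A single batch therefore estimates any given marginal gain with standard deviation $O(\mathrm{OPT}/k)$.

The first inequality applies even when there are bottlenecks. Its left side discards the rare, large values of the estimate. What remains is at least the gain that $v$ would retain if $H$ were seeded, up to $\zeta$. The estimator does not use $H$, so the same estimator satisfies this inequality for every anchor.

## 7 Removing the dependence on the budget

**Small anchors always exist.**

**Proposition 7.1.** *For every integer $1\le h\le k$, there is an $(\mathrm{OPT}/h)$-anchor $H$ with $\mathbb E|H|\le h$.*

**Polylogarithmically many samples suffice.** Applying Theorem 6.3 to anchors of geometrically increasing size gives our main result.

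**Theorem 7.2.** *For every submodular threshold model, utility and budget as in Section 3, Algorithm 1 returns a set $\hat S$ of at most $k$ seeds such that*
$$I(\hat S)\ge(1-1/e-9\varepsilon)\,\mathrm{OPT}$$
*with probability at least $1-\delta$. It uses $O\big(\varepsilon^{-2}\log(2k)\log^3(n/(\varepsilon\delta))\big)$ samples and runs in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.*

Replacing $\varepsilon$ by $\varepsilon/9$ gives the statement in the introduction.

**Comparison with lower bounds.** Deterministic models include maximum coverage. No polynomial-time algorithm can therefore improve on $1-1/e$ by a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Feige, 1998; Kempe et al., 2003). Logarithmic growth in the number of samples is also unavoidable.

**Proposition 7.3.** *Let $n\ge10k$. Suppose that an algorithm uses $\ell$ samples and, on every independent cascade model, returns a $1/2$-approximation with probability at least $2/3$. Then $\ell\ge(\log\lfloor n/(10k)\rfloor-6)/75$.*

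**Intuition for the result.** Imagine adding anchors of sizes $2,4,8,\dots$ to the current seeds, followed by an optimal solution. After an anchor of size $h$, the remaining gains are visible on the scale $\mathrm{OPT}/h$. The next anchor has only about $2h$ nodes. If it adds substantial influence, one of its nodes must have a visible gain. If no anchor adds much, a node of the optimal solution has a visible gain. In either case the multiplicative update can make progress.

## 8 Open questions

For constant $\varepsilon$ and $\delta$, our upper and lower bounds are $O(\log(2k)\log^3n)$ and $\Omega(\log(n/k))$. We do not know the correct power of the logarithm. We also do not know whether unlimited computation can achieve every ratio below $1$ from polylogarithmically many samples in general threshold models.

Our coupling uses the fact that the final active set does not depend on the order of seeding. A deadline on the cascade breaks that property, and we have not extended Theorem 7.2 to that case.

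## A Proofs

We first prove a moment bound for pooled estimates and a domination lemma for marginal gains. The main theorems follow from these two results. The lower bounds come last. We restrict each $X_v$ to its finite support, so that all conditional expectations below are defined.

### A.1 A moment bound for pooled estimates

**Notation.** On a finite product space, let $E_v$ average over coordinate $v$. Set
$$L_v=\mathrm{Id}-E_v,\qquad L_D=\prod_{v\in D}L_v,\qquad \mathcal T_\rho=\prod_v(E_v+\rho L_v).$$
The orthogonal Hoeffding decomposition is $F=\sum_JF_J$, where $F_J=L_J\prod_{v\notin J}E_vF$. It gives
$$\mathcal T_\rho F=\sum_J\rho^{|J|}F_J,\qquad L_DF=\sum_{J\supseteq D}F_J.$$
We write $F_{D\to x}$ for $F$ with the coordinates in $D$ fixed to $x$.

**Proposition A.1.** *Let $b\ge\zeta$. Suppose that $0\le g\le n$ and $\mathbb E\,g_{D\to x}\le4^{|D|}b$ for all $D$ and $x$. Then*
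$$\|\hat g\|_q\le4b\qquad\text{and}\qquad\mathbb E\min(\hat g,11b)\ge\mathbb Eg-\zeta.$$

The proof uses the following form of global hypercontractivity.

**Lemma A.2.** *Let $q\ge2$, $0<\rho\le(eq)^{-1/2}$ and $\beta=2q\rho$. Every function $F$ on a finite product space, with values in a real Hilbert space, satisfies*
$$\|\mathcal T_\rho F\|_q^q\le\sum_D\beta^{q|D|}\,\mathbb E_x\big\|(L_DF)_{D\to x}\big\|_2^q.$$

*Proof.* Write $|\cdot|$ for the Hilbert norm. The Hessian of $|z|^q$ has norm at most $q^2|z|^{q-2}$. For vectors $z$ and $y$, the inequality $|z|+|y|\le(1+1/q)\max(|z|,q|y|)$ gives
$$(|z|+|y|)^{q-2}\le e\big(|z|^{q-2}+q^{q-2}|y|^{q-2}\big).$$
For a centered random vector $Y$, Taylor's theorem now yields
$$\begin{aligned}
\mathbb E|z+\rho Y|^q
&\le|z|^q+\tfrac e2q^2\rho^2|z|^{q-2}\mathbb E|Y|^2+\tfrac e2(q\rho)^q\mathbb E|Y|^q\\
&\le\big(|z|^2+\mathbb E|Y|^2\big)^{q/2}+\beta^q\mathbb E|Y|^q.
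\end{aligned}$$
The second line uses $eq\rho^2\le1$ and the convexity of $s\mapsto s^{q/2}$.

We induct on the number of coordinates. With no coordinates, the claim is an equality. Otherwise, let $\mathcal T'$ be the noise operator on all coordinates except the first. Applying the last display in the first coordinate gives
$$\|\mathcal T_\rho F\|_q^q\le\mathbb E\big(E_1|\mathcal T'F|^2\big)^{q/2}+\beta^q\,\mathbb E|\mathcal T'L_1F|^q.$$
For the first term, view $F$ as a function of the other coordinates, with values in the $L^2$ space of the first coordinate. The induction hypothesis produces the terms with $1\notin D$. For the second term, apply the hypothesis to $L_1F$ at each value of the first coordinate. This produces the terms with $1\in D$. ∎

*Proof of Proposition A.1.* Take $\rho^2=1/(44q)$ and $\beta=2q\rho$. Our parameters satisfy $q\ge2$ and $e^{-q}\le n^{-4}$. Hence
$$8\beta\rho=\tfrac4{11}<e^{-1},\qquad(1+e^{-q})^{n/q}\le e^{1/16}. \tag{2}$$

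*Step 1: smoothed restrictions have small norm.* Define the finite quantity
$$\Phi=\max_{D,x}\frac{\|\mathcal T_\rho\, g_{D\to x}\|_2}{4^{|D|}b}.$$
Fix a restriction $h=g_{D_0\to x_0}$ and put $b_0=4^{|D_0|}b$. The function $(L_Dh)_{D\to x}$ is a signed sum of $2^{|D|}$ averages of restrictions $h_{D\to y}$. Therefore
$$\|\mathcal T_\rho (L_Dh)_{D\to x}\|_2\le8^{|D|}\Phi b_0. \tag{3}$$
Also, $(L_D\mathcal T_\rho h)_{D\to x}=\rho^{|D|}\mathcal T_\rho(L_Dh)_{D\to x}$. Applying Lemma A.2 to $\mathcal T_\rho h$ and using (2), we obtain
$$\|\mathcal T_{\rho^2}h\|_q\le\Phi b_0\Big(\sum_D(8\beta\rho)^{q|D|}\Big)^{1/q}\le e^{1/16}\Phi b_0.$$
Since $0\le h\le n$, $\mathbb Eh\le b_0$ and $b_0\ge\zeta$,
$$\|h\|_{q/(q-1)}\le n^{1/q}b_0^{1-1/q}\le eb_0.$$
Hölder's inequality gives $\|\mathcal T_\rho h\|_2^2=\mathbb E[h\,\mathcal T_{\rho^2}h]\le3\Phi b_0^2$. Maximizing over $h$ shows that $\Phi^2\le3\Phi$. Thus $\Phi\le3$.

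*Step 2: passing to the pooled estimate.* Regard $\hat g$ as a function of the $nN$ independent cells $X_v^i$. Its Hoeffding decomposition is
$$\hat g=\sum_{J\subseteq V}\ \sum_{i\in[N]^J}N^{-|J|}g_J\big((X_v^{i_v})_{v\in J}\big).$$
Let $F$ be the same sum with $N^{-|J|}$ replaced by $(\rho N)^{-|J|}$. Then $\hat g=\mathcal T_\rho F$ on the space of cells.

For a set $Q$ of cells, $L_QF$ vanishes unless these cells belong to distinct nodes. Suppose they do, and let $D$ be the set of those nodes. After the cells in $Q$ are fixed to $x$, the terms of $L_QF$ remain orthogonal. Consequently,
$$\|(L_QF)_{Q\to x}\|_2^2=(\rho N)^{-2|D|}\sum_{J\supseteq D}(\rho^2N)^{-|J\setminus D|}\,\|(g_J)_{D\to x}\|_2^2.$$
Because $N\ge\rho^{-4}$, the sum is at most $\|\mathcal T_\rho(L_Dg)_{D\to x}\|_2^2$. By (3), this is at most $(3b\,8^{|D|})^2$.

There are $N^{|D|}$ choices of $Q$ for each $D$. Lemma A.2 therefore gives
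$$\|\hat g\|_q^q\le(3b)^q\big(1+N(16q/N)^q\big)^n.$$
Since $16q/N\le e^{-1}N^{-1/2}$ and $q\ge2$, we have $N(16q/N)^q\le e^{-q}$. By (2), $\|\hat g\|_q\le3e^{1/16}b\le4b$.

*Step 3: clipping.* If $11b\ge n$, clipping has no effect. Otherwise,
$$\mathbb E(\hat g-11b)_+\le\frac{\mathbb E\hat g^q}{(11b)^{q-1}}\le11b\,(4/11)^q\le ne^{-q}=\zeta.$$
The claim follows because $\hat g$ is unbiased. ∎

### A.2 A domination lemma for marginal gains

The realized spread $Z(\cdot\,;x)$ need not be submodular. The next lemma provides a substitute.

**Lemma A.3.** *Fix $S,H\subseteq V$ and $v\in V$, and let $g(x)=Z(S\cup v;x)-Z(S;x)$. There is a function $g^*$ such that*

1. *$0\le g^*\le g$;*
2. *$\mathbb Eg^*=\Delta(v\mid S\cup H)$;*
3. *$\mathbb E\,g^*_{D\to x}\le2^{|D|}\,a(D\cup v\mid H)$ for all $D$ and $x$.*

We construct a coupling of two cascades, use it to prove the case $S=\emptyset$, and then reduce the general case to that one.

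#### A.2.1 Coupling two cascades

Adjoin to $2^V$ a symbol $\bot$ that lies below $\emptyset$. A *survival function* is a nonnegative, nonincreasing function on this ordered set. For an increasing sequence $\mathbf A=(A_0=\emptyset,A_1,\dots,A_n)$, put $A_{-1}=\bot$ and define
$$\partial_u^{\mathbf A}s=\begin{cases}s(A_{t-2})-s(A_{t-1})&\text{if }u\in A_t\setminus A_{t-1},\\ s(A_{n-1})&\text{if }u\notin A_n.\end{cases}$$

Suppose that the nodes use independent monotone functions, and that node $u$ outputs $0$ on $W$ with probability $s_u(W)$. Set $s_u(\bot)=1$. The event that the cascade has history $\mathbf A$ is a product of one event per node, and
$$\mathbb P[\text{history }\mathbf A]=\prod_u\partial_u^{\mathbf A}s_u. \tag{4}$$
Any survival functions with $s_u(\bot)=1$ can be realized using uniform thresholds. By scaling, arbitrary survival functions therefore satisfy
$$\sum_{\mathbf A}\prod_u\partial_u^{\mathbf A}s_u=\prod_us_u(\bot). \tag{5}$$
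If some $s_u(\bot)$ is zero, both sides vanish.

From now on, $s_u=1-f_u$ and $s_u(\bot)=1$. Choose a set $K$ of *exceptional* nodes. For each $u\in K$, choose survival functions $s_u^A$ and $s_u^B$ that equal $1$ at $\bot$. These may describe a seeded node, a muted node or a fixed activation function. Define
$$\sigma_u(W,W')=\begin{cases}s_u(W\cup W')&u\notin K,\\ s_u^A(W)\,s_u^B(W')&u\in K,\end{cases}$$
where $\bot$ is read as $\emptyset$ inside a union.

For each $\mathbf A$, the map $W'\mapsto\partial_u^{\mathbf A}\sigma_u(\cdot,W')$ is a survival function. This is immediate for $u\in K$. For $u\notin K$, it holds because $s_u$ is nonincreasing and because, for $W_1\subseteq W_2$, the difference
$$f_u(W_2\cup W')-f_u(W_1\cup W')$$
is nonnegative and nonincreasing in $W'$. The same statement holds with the two arguments exchanged.

Let $\partial_u^{\mathbf A}$ act on the first argument and $\partial_u^{\mathbf B}$ on the second, and set
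$$\pi(\mathbf A,\mathbf B)=\prod_u\partial_u^{\mathbf A}\partial_u^{\mathbf B}\sigma_u.$$
By (5), $\pi$ is a probability distribution. Its marginals are the cascades with survival functions $\sigma_u(\cdot,\bot)$ and $\sigma_u(\bot,\cdot)$. Given $\mathbf A$, the sequence $\mathbf B$ is a cascade with survival functions
$$W'\longmapsto\frac{\partial_u^{\mathbf A}\sigma_u(\cdot,W')}{\partial_u^{\mathbf A}\sigma_u(\cdot,\bot)}. \tag{6}$$
The symmetric statement holds given $\mathbf B$. Write $A=A_n$ and $B=B_n$.

We need one particular realization of $\pi$. Draw $Y\sim\mu$ and generate $\mathbf B$ using $Y_u$ at every node whose survival function on the $B$ side is $s_u$. Consider a node $u\notin K\cup B$. Since $B\ne V$, the cascade has stabilized by step $n-1$. Given $\mathbf B$, the survival function of $u$ in the $A$ cascade is thus
$$W\longmapsto s_u(W\cup B)/s_u(B).$$
This is exactly the conditional survival function of $W\mapsto Y_u(W\cup B)$. These functions are conditionally independent across nodes. We may therefore use them to generate $\mathbf A$, with independent auxiliary functions at the nodes in $K\cup B$.

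In this realization,
$$A\cup B\subseteq\mathrm{cl}(K;Y),\quad\text{with equality if }K\subseteq A\cup B. \tag{7}$$
To see this, put $W=\mathrm{cl}(K;Y)$. We have $B\subseteq W$, and every $u\notin W$ satisfies $Y_u(W)=0$. Induction on $t$ gives $A_t\subseteq W$. Conversely, suppose that $K\subseteq A\cup B$. Since $A$ is a fixed point of its cascade, every $u\notin A\cup B$ satisfies $Y_u(A\cup B)=0$. Hence $W\subseteq A\cup B$.

#### A.2.2 Proof of Lemma A.3 when $S=\emptyset$

Take $K=H\cup v$. Seed $v$ on the $A$ side and seed $H$ on the $B$ side. In all other cases, let $s_u^A$ and $s_u^B$ equal $s_u$. Let $\mathbf A(x)$ be the history generated by the seed $v$ under configuration $x$, and define
$$g^*(x)=\mathbb E_\pi\big[R(A\cup B)-R(B)\ \big|\ \mathbf A=\mathbf A(x)\big].$$
Property 1 follows from $0\le R(A\cup B)-R(B)\le R(A)$. Since $K\subseteq A\cup B$, equation (7) gives $\mathbb Eg^*=I(H\cup v)-I(H)$. This is property 2.

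For property 3, fix $D$ and values $x=(x_u)_{u\in D}$. For each $D'$ with $D\cap H\subseteq D'\subseteq D$, define a coupling $\pi_{D'}$ with exceptional set $H\cup D\cup v$, as follows.

- Nodes outside $D$ keep their functions $\sigma_u$.
- On the $A$ side, each $u\in D$ uses $x_u$, except that $v$ remains seeded.
- On the $B$ side, $D'$ is seeded and $D\setminus D'$ is muted.

The $A$ marginal of every $\pi_{D'}$ is the law of $\mathbf A(X)$ given $X_D=x$. Fix a history in its support. By (6), nodes outside $D$ have the same conditional survival functions under $\pi$ and under every $\pi_{D'}$. Realize all these conditional $B$ cascades with the same functions outside $D$.

Fixing some nodes to their final statuses does not change a least fixed point. The final set $B$ under $\pi$ therefore equals the final set under $\pi_{D'}$ for $D'=B\cap D$. Since $R(A\cup B)-R(B)$ is always nonnegative, we may bound it by the sum over all choices of $D'$. Averaging gives
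$$\mathbb E\,g^*_{D\to x}\le\sum_{D'}\mathbb E_{\pi_{D'}}\big[R(A\cup B)-R(B)\big].$$
Under $\pi_{D'}$, equation (7) gives $\mathbb ER(A\cup B)\le I(H\cup D\cup v)$. We also have
$$\mathbb ER(B)=I^D(H\cup D')\ge I^{D\cup v}(H).$$
Each of the at most $2^{|D|}$ terms is thus at most $a(D\cup v\mid H)$. This proves property 3. The argument did not use the normalization of $R$. ∎

#### A.2.3 Proof of Lemma A.3 in general

Condition on the history $\mathbf C$ of the cascade from $S$, and let $C$ be its final set. If $v\in C$, then $g=0$ and we set $g^*=0$.

Otherwise, consider the model on $V\setminus C$ with activation functions $W\mapsto X_u(C\cup W)$ and utility $W\mapsto R(C\cup W)-R(C)$. Given $\mathbf C$, these functions are independent. Their activation probabilities are
$$\frac{f_u(C\cup W)-f_u(C)}{1-f_u(C)},$$
which are monotone, submodular and zero at $W=\emptyset$. The spread of $v$ in this model equals $g$. Define $g^*$ by applying the preceding case to this model and the set $H\setminus C$.

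Property 1 is inherited. For every set $W$, we have $\mathrm{cl}(C\cup W;X)=\mathrm{cl}(S\cup W;X)$. Averaging the conditional version of property 2 therefore gives $\mathbb Eg^*=\Delta(v\mid S\cup H)$.

Finally, put $\bar D=D\cup v$. The preceding case gives
$$\mathbb E[g^*\mid\mathbf C,X_D=x]\le2^{|D|}\,\mathbb E\big[Z(C\cup H\cup\bar D;X)-Z^{\bar D}(C\cup H;X)\ \big|\ \mathbf C,X_D=x\big].$$
Conditioning on $X_D$ does not affect the right side, because the law given $\mathbf C$ is a product and the integrand does not depend on $X_D$. The inequality is trivial when $v\in C$.

The integrand is at most $Z(S\cup H\cup\bar D;X)-Z^{\bar D}(S\cup H;X)$, which also does not depend on $X_D$. Averaging over $\mathbf C$ given $X_D=x$ yields
$$\mathbb E\,g^*_{D\to x}\le2^{|D|}a(\bar D\mid S\cup H)\le2^{|D|}a(\bar D\mid H).\qquad∎$$

### A.3 Proof of Theorem 6.3

Let $g^*_{S,H}$ be the function supplied by Lemma A.3, and put $h=\mathbb E_{\lambda,S,H}[\lambda g^*_{S,H}]$. Then $0\le h\le g$ and $\mathbb Eh=\mathbb E[\lambda\Delta(v\mid S\cup H)]$. Moreover,
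$$\mathbb E\,h_{D\to x}\le2^{|D|}\,\mathbb E\,a(D\cup v\mid H)\le4^{|D|}\cdot2b.$$
Pooling preserves order, so $\hat g\ge\hat h$. The first claim follows from Proposition A.1 with parameter $2b$.

If $H=\emptyset$, then $h\le g$ and the two functions have equal means. Thus $h=g$, and Proposition A.1 gives $\|\hat g\|_2\le\|\hat g\|_q\le8b$. ∎

### A.4 Proof of Proposition 7.1

The laws of $H$ with $\mathbb E|H|\le h$ form a compact convex set. By the minimax theorem, it suffices to find, for each distribution $p$ on subsets of $V$, such a law with
$$\sum_Dp(D)\,2^{-|D|}\,\mathbb E\,a(D\mid H)\le\mathrm{OPT}/h. \tag{8}$$

Generate independent sets $D_0,\dots,D_{2h}$ as follows. Draw $D\sim p$, keep it with probability $2^{-|D|}$, and otherwise replace it by $\emptyset$. Then $\mathbb E|D_i|\le1/2$. Take $H=D_1\cup\dots\cup D_{2h}$. Its expected size is at most $h$, and the left side of (8) equals $\mathbb E\,a(D_0\mid H)$.

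Put $W=\bigcup_{i=0}^{2h}D_i$ and $W_{-i}=\bigcup_{j\ne i}D_j$. Muting a seeded node has no effect, so
$$a(D_i\mid W_{-i})=I^W(W)-I^W(W_{-i}).$$
The sets $W\setminus W_{-i}$ are disjoint. By the submodularity of $I^W$, these differences sum to at most $I^W(W)=I(W)$. Splitting $W$ into sets of at most $k$ nodes shows that $I(W)\le(1+|W|/k)\mathrm{OPT}$. Exchangeability now gives
$$\mathbb E\,a(D_0\mid H)\le\frac{\mathbb EI(W)}{2h+1}\le\Big(\frac1{2h+1}+\frac1{2k}\Big)\mathrm{OPT}\le\frac{\mathrm{OPT}}h.\qquad∎$$

### A.5 Proof of Theorem 7.2

Fix a guess with $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$ and consider its run. Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds. Define
$$\psi(z)=\frac z{1+\eta z},\qquad c_t(v)=\mathbb E_t\,\psi(\tilde g_t(v)),\qquad P_t=k\sum_vp_t(v)\,\mathbb E_t\,\tilde g_t(v).$$
With $(\lambda,S)$ drawn from $p_t$ as in Section 4.3, also define
$$\Gamma_t=\mathbb E_t\big[\lambda(\mathrm{OPT}-I(S))\big].$$
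A bar denotes an average over $t=1,\dots,T$.

We use two lemmas, which are proved below. The first compares the algorithm's gain with the clipped gain of each node. The second shows that clipped gains account for almost all of the gap to optimality.

**Lemma A.4.** *With probability at least $1-\delta/3$, every node satisfies $k\,\bar c(v)\le\bar P+\varepsilon\,\mathrm{OPT}$.*

**Lemma A.5.** *There is a deterministic vector $y\ge0$ with $\sum_vy_v\le(1+\varepsilon)k$ such that, in every round,*
$$(1-\varepsilon)\Gamma_t\le\sum_vy_vc_t(v)+2\varepsilon\,\mathrm{OPT}.$$

Let $\gamma_{t,i}$ be $\mathrm{OPT}$ minus the expected influence of $i$ independent draws from $p_t$. Then $\mathrm{OPT}=\gamma_{t,0}\ge\dots\ge\gamma_{t,k}\ge0$. With $r=1-1/k$,
$$\Gamma_t=\frac1k\sum_{i=0}^{k-1}r^{k-1-i}\gamma_{t,i},\qquad P_t=\sum_{i=0}^{k-1}r^{k-1-i}(\gamma_{t,i}-\gamma_{t,i+1}).$$
Both quantities lie in $[0,\mathrm{OPT}]$, and their difference telescopes:
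$$\Gamma_t-P_t=\gamma_{t,k}-r^k\,\mathrm{OPT}\ge\gamma_{t,k}-\mathrm{OPT}/e.$$

On the event in Lemma A.4, averaging Lemma A.5 gives
$$(1-\varepsilon)\bar\Gamma\le(1+\varepsilon)(\bar P+\varepsilon\,\mathrm{OPT})+2\varepsilon\,\mathrm{OPT}.$$
Hence $\bar\Gamma-\bar P\le6\varepsilon\,\mathrm{OPT}$. A candidate from step 3 therefore has expected influence at least $(1-1/e-6\varepsilon)\mathrm{OPT}$.

Every candidate has influence at most $\mathrm{OPT}$. Each one thus reaches $(1-1/e-7\varepsilon)\mathrm{OPT}$ with probability at least $\varepsilon$. At least one does so, except with probability $\delta/3$.

It remains to check step 4. For $|S|\le k$,
$$\mathbb E[Z(S;X)\mid X_D=x]\le I(S\cup D)\le(1+|D|)\mathrm{OPT}\le4^{|D|}\mathrm{OPT}.$$
By Proposition A.1 and (1), one simulated estimate has variance at most $17\,\mathrm{OPT}^2$. By Chebyshev's inequality, each group average is within $\varepsilon\,\mathrm{OPT}$ of $I(S)$ with probability at least $3/4$. Hoeffding's inequality and a union bound show that all the medians have this accuracy, except with probability $\delta/3$. Selection then loses at most $2\varepsilon\,\mathrm{OPT}$. This proves the approximation guarantee.

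The algorithm uses $T+O(\varepsilon^{-2}\log(n/(\varepsilon\delta)))$ batches, each of size $N=O(\log^2(n/\varepsilon))$. This gives the sample bound. It runs polynomially many cascades, each requiring at most $n^2$ evaluations of activation functions. ∎

#### A.5.1 Proof of Lemma A.4

Since $1/(1+\eta z)=1-\eta\psi(z)$,
$$\mathbb E_t\frac{w_t(v)}{w_{t+1}(v)}\le e^{-\eta c_t(v)},\qquad \mathbb E_t\frac{\sum_uw_{t+1}(u)}{\sum_uw_t(u)}\le e^{\eta P_t/k}.$$
Apply Markov's inequality to the corresponding nonnegative supermartingales. Use failure probability $\delta/(6n)$ for each node and $\delta/6$ for the total weight. With probability at least $1-\delta/3$, every $v$ satisfies
$$\eta T\bar c(v)-\log\frac{6n}\delta\ \le\ \log w_{T+1}(v)\ \le\ \log\sum_uw_{T+1}(u)\ \le\ \frac{\eta T\bar P}k+\log\frac{6n}\delta.$$
Our choices of $\eta$ and $T$ give $2k\log(6n/\delta)/(\eta T)\le\varepsilon U/2\le\varepsilon\,\mathrm{OPT}$. ∎

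#### A.5.2 Proof of Lemma A.5

For $l=1,\dots,m$, let $K_l$ be the anchor from Proposition 7.1 with $h=2^l$. Draw these sets independently of one another and of the algorithm. Put $H_0=\emptyset$ and $H_j=K_1\cup\dots\cup K_j$.

Each $H_j$ is a $(2^{-j}\mathrm{OPT})$-anchor. For $j\ge1$, this holds because adding seeds cannot increase a swing. For $j=0$, it follows from $a(D\mid\emptyset)=I(D)\le|D|\,\mathrm{OPT}$. Note also that $2^{-j}\mathrm{OPT}\ge1/k\ge\zeta$.

Fix a round $t$, and set
$$\theta_j=22\cdot2^{-j}\mathrm{OPT},\qquad\kappa_j(v)=\mathbb E_t\min(\tilde g_t(v),\theta_j).$$
Batch $t$ is independent of $p_t$. Theorem 6.3 and (1) therefore give
$$\mathbb E_t[\lambda\Delta(v\mid S\cup H_j)]\le\kappa_j(v)+2\zeta.$$

Let $S^*$ be optimal. For each $j\in\{0,\dots,m\}$, submodularity implies
$$\mathrm{OPT}-I(S)\le\sum_{v\in S^*}\Delta(v\mid S\cup H_j)+\sum_{l=1}^j\sum_{v\in K_l}\Delta(v\mid S\cup H_{l-1}).$$
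Multiply by $\lambda$ and take expectations. The set $K_l$ is independent of $(\lambda,S,H_{l-1})$, and $k+\sum_l\mathbb E|K_l|\le3k$. Hence
$$\Gamma_t\le\sum_{v\in S^*}\kappa_j(v)+\sum_{l=1}^j\sum_v\mathbb P[v\in K_l]\,\kappa_{l-1}(v)+6k\zeta. \tag{9}$$

We combine these inequalities across scales. The derivative $\psi'(z)=(1+\eta z)^{-2}$ is decreasing. Define nonnegative weights
$$\nu_0=\psi'(\theta_0),\qquad\nu_j=\psi'(\theta_j)-\psi'(\theta_{j-1})\quad(1\le j\le m).$$
They have three properties.

First, $\theta_m\le44\,\mathrm{OPT}/k$, so
$$1\ge\sum_j\nu_j=\psi'(\theta_m)\ge1-2\eta\theta_m\ge1-\varepsilon.$$

Second, comparing derivatives gives $\sum_j\nu_j\min(z,\theta_j)\le\psi(z)$ for all $z\ge0$. Thus $\sum_j\nu_j\kappa_j(v)\le c_t(v)$.

Third, $\min(z,\theta)\le(1+\eta\theta)\psi(z)$. Writing $s=\eta\theta_{l-1}$, we obtain
$$\Big(\sum_{j\ge l}\nu_j\Big)\kappa_{l-1}(v)\le\big(1-(1+s)^{-2}\big)(1+s)\,c_t(v)\le2s\,c_t(v).$$

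Multiply (9) by $\nu_j$ and sum over $j$. The result is
$$(1-\varepsilon)\Gamma_t\le\sum_vy_vc_t(v)+6k\zeta,\qquad y_v=\mathbf 1\{v\in S^*\}+\sum_{l=1}^m2\eta\theta_{l-1}\,\mathbb P[v\in K_l].$$
The vector $y$ does not depend on the round or the data. It satisfies
$$\sum_vy_v\le k+88m\eta\,\mathrm{OPT}\le(1+\varepsilon)k.$$
Finally, $6k\zeta\le6\varepsilon/n^2\le2\varepsilon\,\mathrm{OPT}$. ∎

### A.6 Proof of Proposition 6.1

From one layer to the next, the expected number of active nodes grows by a factor between $1$ and $1+2\alpha$. Every node therefore has influence at most $M(1+2\alpha)^M\le2M$. It follows that $n/2\le I(S)\le\mathrm{OPT}\le2Mk=n$.

For seeds in layer $0$, let $x_t$ be the active fraction of layer $t$. Given $x_t$, the count $Mx_{t+1}$ is binomial with success probability $p=x_t+2\alpha x_t(1-x_t)$. Consequently,
$$\mathbb E[x_{t+1}(1-x_{t+1})\mid x_t]=(1-\tfrac1M)p(1-p)\ge(1-\tfrac1M)(1-2\alpha)\,x_t(1-x_t), \tag{10}$$
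with equality when $\alpha=0$.

*Part 1.* When $\alpha=0$, the sequence $x_t$ is a martingale starting at $1/M$. Thus $\mathbb EZ=M$. Equation (10) gives
$$\mathbb E(Mx_t)^2=M-(M-1)(1-1/M)^t,$$
which is at least $M/3$ for $t=M/2$. Given $x_{M/2}$, the last $M/2$ layers have expected total activity $(M/2)Mx_{M/2}$. Jensen's inequality gives $\mathbb EZ^2\ge M^3/12$.

*Part 2.* Now $x_0=1/2$. For $t\le M-1$, equation (10) gives $\mathbb E[x_t(1-x_t)]\ge1/(8e)$. Each layer therefore increases $\mathbb Ex_t$ by at least $\alpha/11$, and
$$I(S)\ge n/2+\alpha M^3/44.$$
Compare $\alpha=0$ with $\alpha=1/(4M\sqrt\ell)$. The two values of $I(S)$ differ by at least $n/(176\sqrt\ell)$.

The Kull–Leibler divergence between the laws of $\ell$ samples is at most $4\alpha^2M^2\ell=1/4$. By Pinsker's inequality, their total variation distance is at most $8^{-1/2}$. Under one of the two models, any estimator errs by at least half the separation with probability at least $(1-8^{-1/2})/2>0.3$. ∎

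### A.7 Proof of Proposition 7.3

Let $M=\lfloor n/(10k)\rfloor$. Form $k$ groups of $M$ disjoint stars, each with nine leaves and edges directed away from its center. Leave any remaining nodes isolated, and take $R(W)=|W|$. In each group, choose one special star uniformly and independently. Its edges have probability $1$. All other edges have probability $1/4$. Then $\mathrm{OPT}=10k$.

If the output contains $G$ special centers, its influence is at most $3.25k+6.75G$. A $1/2$-approximation requires $G\ge k/4$. Hence $\mathbb EG\ge k/6$.

Comparing with the model that has no special stars shows that the mutual information between their locations and the output is at most $9k\ell\log4$.

Suppose instead that the locations were independent of the output. Given an output with $k_j$ centers in group $j$, the expectation of $M^G$ would be at most $\prod_j(1+k_j)\le e^k$. The Donsker–Varadhan inequality therefore gives
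$$\frac k6\log M\le9k\ell\log4+k.$$
Since $54\log4<75$, the claim follows. ∎
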